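\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\title{A short convergence proof for data-based off-policy Q-learning in optimal output feedback control of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Alsalti, Lopez and M\"uller for off-policy Q-learning from input-output data. The theorem asserts that each policy evaluation has a unique solution, that all iterates are stabilizing, and that they converge quadratically to the optimal gain. Two observations shorten the argument. First, the controller's state consists of signals that the cost penalizes, so a policy of finite cost is stabilizing. Second, the Q-function is minimal at the optimal gain, so its derivative with respect to the gain vanishes there, which yields the quadratic rate. The proof needs no detectability test, no Riccati identity and no convergence theorem for state feedback. It covers every stabilizing initial gain.
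\end{abstract}

\section{Introduction}\label{sec:intro}
Policy iteration solves the linear quadratic regulator (LQR) problem by alternately evaluating and improving a stabilizing feedback. For a known discrete-time model, its quadratic convergence goes back to \citet{Hewer71}. Q-learning performs the same iteration using measured data, see, e.g., \citep{Bradtke94,Lopez23}.

For the case where only inputs and outputs are measured, \citet{Alsalti23a} proposed an off-policy algorithm based on the non-minimal state of \citep{Alsalti23b}. Their main theorem states that the algorithm is well defined, preserves stability and converges quadratically. Their proof treats the singular state weight by a Popov--Belevitch--Hautus (PBH) test, matches the iterates with those of the state-feedback algorithm in \citep{Lopez23}, and then invokes the convergence theory of that algorithm.

More general non-minimal states were later studied in \citep{Xie25}. Another line of work regards the non-minimal realization as an LQR problem of its own, to which the standard theory applies once stabilizability and detectability are verified, see \citep{Lin25,Xie26} for continuous time. For state feedback, \citet{Lee21} gave a short proof of global convergence at a linear rate. The quadratic rate is usually obtained from algebraic identities for the errors in the cost and in the gain \citep{Bu19,Rodriguez26}.

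\textbf{Contribution:} We prove the theorem of \citet{Alsalti23a} directly in the measured coordinates. Stability is read off from the definition of the non-minimal state, and the quadratic rate follows because a smooth function has zero derivative at a minimum. What remains is one chain of inequalities, which is the classical policy improvement argument in the form used by \citet{Lee21}. The two observations have antecedents in other settings, which are credited in Section~\ref{sec:comparison}. The only control-theoretic result that we use without proof is the existence of the optimal LQR feedback, which is needed to state the theorem.

\textbf{Paper structure:} Section~\ref{sec:problem} sets up the problem and the algorithm and proves the preliminary lemmas. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:comparison} compares the proof with earlier ones and gives an example, and Section~\ref{sec:conclusion} concludes.

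\textbf{Notation:} For symmetric matrices, $X\preceq Y$ ($X\prec Y$) means that $Y-X$ is positive semi-definite (definite). The spectral norm is $\|\cdot\|$. A square matrix is Schur if its eigenvalues lie in the open unit disc or, equivalently, if its powers tend to zero. We write $(a,b)$ for the column obtained by stacking $a$ and $b$, and $s_{[l,j]}=(s_l,\ldots,s_j)$.

\begin{definition}[\citealp{Willems05}]
A finite sequence $s$ is persistently exciting (PE) of order $L$ if the Hankel matrix whose columns are all its windows $s_{[k,k+L-1]}$ has full row rank.
\end{definition}

Throughout, the plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, where $(A,B)$ is controllable and $(A,C)$ is observable. Its lag $\ell$ is the least integer for which the matrix $\mathscr O_\ell$ with block rows $C,CA,\ldots,CA^{\ell-1}$ has rank $n$. A \emph{trajectory} is a solution of \eqref{eq:sys} for $k\ge-\ell$, with arbitrary $x_{-\ell}$ and arbitrary inputs.

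\section{Problem formulation}\label{sec:problem}
Given $Q_y\succ0$ and $R\succ0$, the optimal output regulation problem is
\begin{equation}\label{eq:cost}
\min_{u_0,u_1,\ldots}\ \sum_{k=0}^\infty \big(y_k^\top Q_yy_k+u_k^\top Ru_k\big).
\end{equation}
Under the above assumptions, there is a gain $K_x^*$ such that, for every $x_0$, the feedback $u_k=-K_x^*x_k$ attains this minimum, and the minimum is finite \citep{Lewis12}. We will not need a formula for $K_x^*$.

The available data are $\{u_k,y_k\}_{k=-\ell}^{N-1}$, generated by \eqref{eq:sys} with an input that is PE of order $\ell+n+1$. Following \citet{Alsalti23a,Alsalti23b}, let $\nu=m(\ell+1)+n$ and
\begin{equation}\label{eq:z}
z_k=\big(u_{[k-\ell,k-1]},\ \Gamma y_{[k-\ell,k-1]}\big)\in\mathbb R^{m\ell+n},\qquad
\zeta_k=(z_k,u_k)\in\mathbb R^{\nu}.
\end{equation}
Here $\Gamma\in\mathbb R^{n\times p\ell}$ selects $n$ entries in such a way that the data matrix $Z_0=[z_0\ \cdots\ z_{N-1}]$ has full row rank. The next lemma collects known properties of this construction \citep{Alsalti23b}. We include a proof.

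\begin{lemma}\label{lem:state}
Such a $\Gamma$ exists. For any such $\Gamma$, the data vectors $\zeta_0,\ldots,\zeta_{N-1}$ span $\mathbb R^\nu$, every vector in $\mathbb R^\nu$ is the value $\zeta_0$ of some trajectory, and there are matrices $T,M$ such that all trajectories satisfy
\begin{equation}\label{eq:TM}
x_k=Tz_k,\qquad z_{k+1}=M\zeta_k\qquad(k\ge0).
\end{equation}
\end{lemma}
\begin{proof}
Let $w_k=(u_{[k-\ell,k-1]},x_{k-\ell})$. By \eqref{eq:sys}, we have $z_k=Sw_k$ for a square matrix of the form $S=\begin{bsmallmatrix}I&0\\ \ast&\Gamma\mathscr O_\ell\end{bsmallmatrix}$. Controllability and PE of order $\ell+n+1$ imply that the data vectors $(w_k,u_k)$, $0\le k<N$, span $\mathbb R^\nu$ \citep[Cor.~2]{Willems05}.\footnote{For completeness, we recall the standard argument. With $\sigma$ the forward shift, a vector orthogonal to these data gives a relation $\xi^\top x_k+q(\sigma)u_k=0$ for $-\ell\le k<N-\ell$, where $q$ is a polynomial row vector of degree at most $\ell$. Applying $\chi(\sigma)=\det(\sigma I-A)$ yields $[\xi^\top\operatorname{adj}(\sigma I-A)B+\chi(\sigma)q(\sigma)]u_k=0$ for $-\ell\le k<N-\ell-n$. The bracket has degree at most $\ell+n$, so it is zero by PE. Its first term has degree less than $n=\deg\chi$, so $q=0$. Then $\xi^\top(\lambda I-A)^{-1}B\equiv0$, and $\xi=0$ by controllability.}
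Hence $Z_0$ has full row rank exactly when $S$ is invertible, that is, when $\Gamma$ selects $n$ independent rows of $\mathscr O_\ell$. This is possible by the definition of $\ell$. For such a $\Gamma$, the data vectors $\zeta_k=(Sw_k,u_k)$ span $\mathbb R^\nu$, and $\zeta_0$ can be prescribed freely because $(w_0,u_0)$ can. Finally, $x_k$ is a fixed linear function of $w_k=S^{-1}z_k$, and $z_{k+1}=Sw_{k+1}$ is a fixed linear function of $(w_k,u_k)$.
\end{proof}

By \eqref{eq:TM}, the optimal feedback is $u_k=-K_z^*z_k$ with $K_z^*=K_x^*T$. This is the gain to be learned.

A gain $K\in\mathbb R^{m\times(m\ell+n)}$ is \emph{stabilizing} if $(x_k,u_k)\to0$ along every trajectory with $u_k=-Kz_k$ for $k\ge0$. By \eqref{eq:z} and \eqref{eq:TM}, this is the same as $z_k\to0$. It therefore means that the closed-loop matrix $M\begin{bsmallmatrix}I\\-K\end{bsmallmatrix}$ is Schur. Exchanging the two factors preserves the nonzero eigenvalues, so $K$ is stabilizing if and only if
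\[
\Phi_K\coloneqq\begin{bmatrix}I\\-K\end{bmatrix}M\in\mathbb R^{\nu\times\nu}
\]
is Schur.

\subsection{Q-learning algorithm for the optimal output regulation problem}
By Lemma~\ref{lem:state}, we can choose data indices $k_1,\ldots,k_\nu$ such that $Z=[\zeta_{k_1}\ \cdots\ \zeta_{k_\nu}]$ is invertible. Put $\hat Q=\operatorname{diag}(Q_y,R)$ and
\[
W=\begin{bmatrix}y_{k_1}&\cdots&y_{k_\nu}\\u_{k_1}&\cdots&u_{k_\nu}\end{bmatrix},\qquad
\Sigma_K=\begin{bmatrix}I\\-K\end{bmatrix}\begin{bmatrix}z_{k_1+1}&\cdots&z_{k_\nu+1}\end{bmatrix}.
\]
A gain $K$ is evaluated by solving
\begin{equation}\label{eq:data}
Z^\top\Theta Z=W^\top\hat QW+\Sigma_K^\top\Theta\Sigma_K
\end{equation}
for $\Theta\in\mathbb R^{\nu\times\nu}$. With $\Theta$ partitioned according to $\zeta=(z,u)$, the next gain is $g(\Theta)\coloneqq\Theta_{uu}^{-1}\Theta_{uz}$.

\begin{alg}[\citealp{Alsalti23a}]\label{alg:Q}
Choose a stabilizing gain $K_z^{(0)}$. For $i=0,1,\ldots$:
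\begin{enumerate}
\item Solve \eqref{eq:data} with $K=K_z^{(i)}$, and call the solution $\Theta_z^{(i+1)}$.
\item Set $K_z^{(i+1)}=g(\Theta_z^{(i+1)})$.
\end{enumerate}
\end{alg}
We omit the stopping test, since the theorem concerns the infinite sequence of iterates.

For any gain $K$, let $\mathcal Q_K(\zeta_0)\in[0,\infty]$ be the cost of the trajectory that starts at $\zeta_0=(z_0,u_0)$ and uses $u_k=-Kz_k$ for $k\ge1$. This trajectory satisfies $\zeta_k=\Phi_K^k\zeta_0$. Its stage cost is $\zeta_k^\top\overline Q\zeta_k$, where $\overline Q=\operatorname{diag}(T^\top C^\top Q_yCT,R)$. The associated Bellman operator
\[
\mathcal B_K(\Theta)\coloneqq\overline Q+\Phi_K^\top\Theta\Phi_K
\]
preserves the order $\preceq$. The following lemma contains our first observation.

\begin{lemma}\label{lem:eval}
If $\mathcal Q_K$ is finite everywhere, then $K$ is stabilizing. If $K$ is stabilizing, then \eqref{eq:data} has exactly one solution $\Theta_K$, and
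\[
\Theta_K=\mathcal B_K(\Theta_K)\succeq\overline Q,\qquad \mathcal Q_K(\zeta)=\zeta^\top\Theta_K\zeta .
\]
\end{lemma}
\begin{proof}
Since $Q_y,R\succ0$, finite cost forces $u_k\to0$ and $y_k\to0$. Every entry of $\zeta_k$ is an entry of an input or output at a time between $k-\ell$ and $k$. Thus $\Phi_K^k\zeta_0=\zeta_k\to0$ for every $\zeta_0$, and $\Phi_K$ is Schur.

Next, \eqref{eq:TM} gives $W=\operatorname{diag}(CT,I)Z$ and $\Sigma_K=\Phi_KZ$. Cancelling $Z^\top$ and $Z$ shows that \eqref{eq:data} is equivalent to $\Theta=\mathcal B_K(\Theta)$. If $\Phi_K$ is Schur, then $\Theta_K=\sum_{k\ge0}(\Phi_K^k)^\top\overline Q\Phi_K^k$ is a solution with the stated properties. The difference $D$ of two solutions satisfies $D=(\Phi_K^k)^\top D\Phi_K^k\to0$, so $D=0$.
\end{proof}

\section{Convergence of the Q-learning algorithm}\label{sec:main}
If $K$ is stabilizing, then $(\Theta_K)_{uu}\succeq R\succ0$ by Lemma~\ref{lem:eval}. Hence $g(\Theta_K)$ is defined, and for every $z$,
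\begin{equation}\label{eq:greedy}
u=-g(\Theta_K)z\quad\text{is the unique minimizer of}\quad u\mapsto\mathcal Q_K(z,u).
\end{equation}

Because $K_z^*$ is optimal from every state, $\mathcal Q_{K_z^*}(z_0,u_0)$ is the least cost from $x_0=Tz_0$ among all input sequences that begin with $u_0$. It is therefore finite, it is at most $\mathcal Q_K(z_0,u_0)$ for every $K$, and it is minimized over $u_0$ by the optimal first input $-K_z^*z_0$. By Lemma~\ref{lem:eval} and \eqref{eq:greedy}, the matrices $\Phi_*\coloneqq\Phi_{K_z^*}$ and $\Theta^*\coloneqq\Theta_{K_z^*}$ thus satisfy
\begin{equation}\label{eq:opt}
\Phi_*\text{ is Schur},\qquad \Theta^*\preceq\Theta_K\ \text{ for all stabilizing }K,\qquad g(\Theta^*)=K_z^*.
\end{equation}

We can now prove the main theorem of \citep{Alsalti23a}.

\begin{theorem}\label{thm:main}
Let the data be generated by \eqref{eq:sys} with an input that is PE of order $\ell+n+1$, and let $K_z^{(0)}$ be any stabilizing gain. Then Algorithm~\ref{alg:Q} has the following properties.
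\begin{enumerate}
\item[(i)] At every iteration, \eqref{eq:data} has a unique solution $\Theta_z^{(i+1)}$, and $K_z^{(i+1)}$ is well defined and stabilizing.
\item[(ii)] $K_z^{(i)}\to K_z^*$ and $\Theta_z^{(i)}\to\Theta^*$.
\item[(iii)] The convergence is quadratic: there is a constant $\gamma$ such that, for all $i\ge0$,
\[
\|K_z^{(i+1)}-K_z^*\|\le\gamma\|K_z^{(i)}-K_z^*\|^2,\qquad
\|\Theta_z^{(i+2)}-\Theta^*\|\le\gamma\|\Theta_z^{(i+1)}-\Theta^*\|^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $K$ be stabilizing and put $K^+=g(\Theta_K)$. Applying \eqref{eq:greedy} at the points $z=M\zeta$ gives $\mathcal B_{K^+}(\Theta_K)\preceq\mathcal B_{K'}(\Theta_K)$ for every gain $K'$. The choice $K'=K$ gives $\mathcal B_{K^+}(\Theta_K)\preceq\Theta_K$. Since $\mathcal B_{K^+}$ preserves order, it follows for all $t\ge1$ that
\begin{equation}\label{eq:chain}
\sum_{k=0}^{t-1}(\Phi_{K^+}^k)^\top\overline Q\Phi_{K^+}^k
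=\mathcal B_{K^+}^t(0)
\preceq\mathcal B_{K^+}^t(\Theta_K)
\preceq\mathcal B_{K^+}(\Theta_K)
\preceq\mathcal B_{K_z^*}(\Theta_K).
\end{equation}
Thus $\mathcal Q_{K^+}$ is finite, and $K^+$ is stabilizing by Lemma~\ref{lem:eval}. Induction and the same lemma prove (i), with $\Theta_z^{(i+1)}=\Theta_{K_z^{(i)}}$.

(ii) Let $t\to\infty$ in \eqref{eq:chain} and subtract $\Theta^*=\mathcal B_{K_z^*}(\Theta^*)$. This gives $\Theta_{K^+}-\Theta^*\preceq\Phi_*^\top(\Theta_K-\Theta^*)\Phi_*$. Iterating and using \eqref{eq:opt}, we obtain
\[
0\preceq\Theta_z^{(i+1)}-\Theta^*\preceq(\Phi_*^i)^\top(\Theta_z^{(1)}-\Theta^*)\Phi_*^i\longrightarrow0 .
\]
The map $g$ is smooth near $\Theta^*$, so $K_z^{(i)}=g(\Theta_z^{(i)})\to g(\Theta^*)=K_z^*$.

(iii) The stabilizing gains form an open set, by continuity of eigenvalues. On this set, $\Theta_K$ is the unique solution of the square linear system \eqref{eq:data}, whose coefficients are polynomials in $K$. By Cramer's rule, $K\mapsto\Theta_K$ is smooth. By \eqref{eq:opt}, each scalar function $K\mapsto\zeta^\top\Theta_K\zeta$ has a minimum at $K_z^*$, so its derivative vanishes there. Since $\Theta_K$ is symmetric and $\zeta$ is arbitrary, the derivative of $K\mapsto\Theta_K$ vanishes at $K_z^*$.

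Taylor's theorem for this map and for $g$, together with (ii), now gives constants $a,b$ such that
\[
\|\Theta_z^{(i+1)}-\Theta^*\|\le a\|K_z^{(i)}-K_z^*\|^2,\qquad
\|K_z^{(i+1)}-K_z^*\|\le b\|\Theta_z^{(i+1)}-\Theta^*\|
\]
for all large $i$. In each inequality, the left side is zero whenever the norm on the right is zero. We can therefore enlarge $a$ and $b$ to cover the finitely many remaining $i$. Composing the two inequalities in both orders proves (iii) with $\gamma=\max\{ab,ab^2\}$.
\end{proof}

\begin{remark}
The constant $\gamma$ may depend on the plant, the weights, $\Gamma$ and $K_z^{(0)}$. As in \citep{Alsalti23a}, no explicit value is claimed. Explicit local constants for state feedback with a positive definite state weight are given in \citep{Rodriguez26}.
\end{remark}

\section{Comparisons and an example}\label{sec:comparison}
We now compare each part of the proof with the closest earlier argument.

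\emph{Stability.} The weight on the state is singular in general, so the Lyapunov inequality produced by policy improvement is not strict. \citet{Alsalti23a} handle the singular weight by a change of coordinates and a PBH test for an augmented pair, with a separate case for the eigenvalue zero. An analysis through an auxiliary LQR problem, as in \citep{Xie26}, first establishes stabilizability and detectability of the non-minimal realization. The first three sentences of the proof of Lemma~\ref{lem:eval} replace these steps. The underlying fact, that an input-output cost controls a state made of past inputs and outputs, is familiar from data-driven predictive control, see, e.g., \citep{Berberich21}.

\emph{Convergence.} In \citep{Alsalti23a}, convergence is imported from \citep{Lopez23}. Here it follows from \eqref{eq:chain}, which is needed for stability anyway. We claim no novelty for this chain. It is the usual policy improvement argument \citep{Bertsekas12}, and the comparison with the optimal closed loop appears for state feedback in \citep[Thms.~5 and~6]{Lee21}.

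\emph{Rate.} The quadratic rate is also imported in \citep{Alsalti23a}. Direct proofs for state feedback compute the error. For instance, \citet[Lemmas~1--4]{Rodriguez26} combine a perturbation formula for the gain, a completion of squares in the Riccati equation and a bound on the inverse Lyapunov operator. In a continuous-time problem, \citet[Lemma~5]{Yao26} derive an exact quadratic identity and deduce from it that the update has zero derivative. We obtain the zero derivative from the inequality $\Theta^*\preceq\Theta_K$ alone, so nothing has to be computed. For discrete Markov decision models, the vanishing of the Jacobian of the policy iteration map at the optimum is known from \citep{Aguirregabiria02}.

\emph{Initial gains.} As written, the reduction in \citep{Alsalti23a} considers initial gains of the form $K_z^{(0)}=K_x^{(0)}T$, and solutions of \eqref{eq:data} that are induced by quadratic forms in $(x,u)$. A similar restriction in analyses of value iteration is pointed out in \citep{Param26}. Our proof makes no reduction to state feedback. It applies to all stabilizing gains and gives uniqueness among all $\nu\times\nu$ matrices.

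The following example shows that a stabilizing gain need not have the form $K_xT$. Let $A=B=C=Q_y=R=1$, so that $z_k=(u_{k-1},y_{k-1})$ and $T=[1\ \ 1]$. The gain $K_z^{(0)}=[0\ \ \tfrac12]$ is not a multiple of $T$. It is stabilizing, because the eigenvalues of its closed-loop matrix $\begin{bsmallmatrix}0&-1/2\\1&1\end{bsmallmatrix}$ have modulus $1/\sqrt2$. With $x=Tz$, one step under this policy maps $(x,u)$ to $(x+u,-x/2)$, and substitution in the Bellman equation confirms that
\[
\mathcal Q_{K_z^{(0)}}(z,u)=3x^2+4xu+4u^2 .
\]
Hence $K_z^{(1)}=\tfrac12T$. From then on, $K_z^{(i)}=\kappa_iT$ with $\kappa_{i+1}=(1+\kappa_i^2)/(1+2\kappa_i)$, which gives $\tfrac12,\tfrac58,\tfrac{89}{144},\ldots$ The limit is $\kappa^*=(\sqrt5-1)/2$, and $\kappa_{i+1}-\kappa^*=(\kappa_i-\kappa^*)^2/(1+2\kappa_i)$, in agreement with Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
We gave a direct proof that the Q-learning algorithm of \citet{Alsalti23a} is well defined, stabilizing and quadratically convergent from every stabilizing initial gain. After the invertible data matrix is cancelled, one chain of inequalities gives finite cost and convergence. Finite cost implies stability because the state consists of penalized signals, and the rate is quadratic because the Q-function is stationary at the optimal gain.

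\end{document}
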